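\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HR}{\textup{HR}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{\mathcal{T}}

\title{\bf A Short Proof of the Regret Bound for\\ Counterfactually Safe Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wu and Shi (2026) learn a harm-aware policy by running linear fitted Q-iteration on outcomes penalized by an estimated harm rate. Their main theorem bounds the regret of this policy. We give a short, self-contained proof. If a regression step misses its Bellman target by too much, its first-order condition forces a certain scalar sum to be nonnegative. One exponential moment and a union bound show that this is unlikely. The proof never inverts or controls the empirical design matrix, and it quotes no concentration inequality. It also gives a sharper bound, which does not depend on the radius of the parameter set.
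\end{abstract}

\section{Introduction}

A policy with a high average outcome can still leave many individuals worse off than a reference treatment would. \citet{li2026} address this in offline reinforcement learning with a two-stage method. They subtract a multiple of an estimated harm rate from each outcome, and then apply fitted Q-iteration \citep[FQI;][]{ernst2005}. Their Theorem~1 bounds the regret by a harm-estimation term, a sampling term and an initialization term. This article gives a simpler proof of that theorem.

\subsection{Motivation}

Consider estimating a slope $\theta$ from observations $y_i=\theta z_i+\xi_i+e_i$, where $\xi_i$ is centered noise and $e_i$ is an arbitrary perturbation with $|e_i|\le\varepsilon$. The usual analysis writes down the least-squares estimator and bounds its denominator, its noise and its perturbation separately. It is quicker to examine the derivative of the loss. The estimator cannot reach $\theta+\delta$ if the loss is already increasing there, and the loss is increasing there whenever
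\[
\sum_i\big\{z_i\xi_i+\varepsilon|z_i|-\delta z_i^2\big\}<0 .
\]
For suitable $\delta$ the summands have negative mean, so one Chernoff bound handles all three effects. The same sum, taken over all directions and all regression targets, turns out to control FQI.

\subsection{Contribution}

Our proof consists of one lemma about this sum and three short deterministic steps. Beyond the Bellman equations, it uses Markov's inequality, the bound $e^u\le1+u+u^2$ for $|u|\le1$, and a comparison of volumes. It allows every iteration to reuse the data, including the data used to estimate the harm rate.

Theorem~\ref{thm:main} gives an explicit bound. Corollary~\ref{cor:lws} deduces the inequality of \citet{li2026}, with a smaller failure probability. Their printed statement leaves some conventions to its proof. We spell these out in Section~\ref{sec:conv} and explain why they are needed.

\subsection{Related Work}

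The proof of \citet{li2026} compares two explicit least-squares solutions, one with true and one with estimated utilities. It controls the design matrix by the matrix Chernoff inequality \citep{tropp2012}. For the sampling error it invokes Lemma~7 of \citet{hu2025}, which itself rests on matrix concentration and empirical process theory. It then uses the error recursion of \citet{hu2025} and a performance-difference lemma of \citet{chen2019}. Bounds of the same form appear for counterfactually fair policies in \citet{wang2025} and \citet{zhang2026}.

A second line of work bounds the excess squared loss of each regression \citep{munos2008}. The closest argument to ours is that of \citet{chen2019}, who treat finite classes by Bernstein's inequality and a union bound over pairs of functions. \citet{haussmann2026} give a recent treatment with supremum-norm covers. We borrow from this line the union bound over pairs and the control of a variance by the size of the error. Applied here, that route would bound the excess loss over the whole class, solve for an $L_2$ error while accounting for the estimated utilities, and convert the result to the supremum norm. It would also pay for the envelope of the class. Testing the first-order condition on one sphere replaces these steps by a single sign check, and the envelope never enters.

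The individual devices are classical. Locating a convex minimizer by looking only at a sphere is the method of \citet{hjort1993}; see also \citet{mendelson2015} for least squares. Keeping a negative quadratic term inside the random sum is the offset idea of \citet{liang2015}. The bound for greedy policies is due to \citet{singh1994}. Our contribution is the short proof obtained by combining them.

\emph{Paper Organization.} Section~\ref{sec:frame} sets up the problem. Section~\ref{sec:policy} states the method and the results, and Section~\ref{sec:disc} concludes. Complete proofs and two examples are in the Supplementary Material that follows the references.

\section{Statistical Framework}\label{sec:frame}

Consider a Markov decision process with state space $\mathcal X$, finite action space $\mathcal A$, transition kernel $\mathcal P$, mean outcome $r$ and discount factor $\gamma\in[0,1)$. Throughout, $\|\cdot\|$ is the supremum norm of a function.

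\begin{assumption}[Data Generating Process]\label{ass:data}
The data are $N$ independent, identically distributed trajectories $(X_t,A_t,Y_t,X_{t+1})_{0\le t<T}$. Given $(X_t,A_t)$, the outcome $Y_t$ has mean $r(X_t,A_t)$ and the state $X_{t+1}$ has law $\mathcal P(\cdot\mid X_t,A_t)$.
\end{assumption}

We write the $n=NT$ pooled transitions as $(X_i,A_i,Y_i,X_i')$. The behavior distribution $\mu_b$ is the average over $t<T$ of the laws of $(X_t,A_t)$. Independent transitions are the case $T=1$.

\subsection{Counterfactual Harm}

Fix a reference action $a'$, and let $Y_t(a)$ be the potential outcome under action $a$. The harm rate is
\[
\HR(x,a)=\Pr\{Y_t(a)<Y_t(a')\mid X_t=x\}\in[0,1].
\]
For a penalty $\beta>0$, the utility of transition $i$ is $R_i=Y_i-\beta\,\HR(X_i,A_i)$. \citet{li2026} identify $\HR$ through unconfoundedness and a copula model. Those conditions enter the regret analysis only through the accuracy of the resulting estimator $\widehat\HR$, so we do not impose them separately.

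\subsection{Problem Definition}

Let $V^\pi(x)$ be the expected discounted utility of a policy $\pi$ started at $x$. Put $J(\pi)=\E V^\pi(X_0)$, and let $\pi^*$ be optimal. For bounded $Q$, write $V_Q(x)=\max_aQ(x,a)$ and
\[
\T Q(x,a)=r(x,a)-\beta\,\HR(x,a)+\gamma\int V_Q(x')\,\mathcal P(dx'\mid x,a).
\]
We use the standard facts that $\T$ is a $\gamma$-contraction in $\|\cdot\|$ and that its fixed point $Q^*$ satisfies $V_{Q^*}=V^{\pi^*}=:V^*$ \citep{puterman1994}.

\section{Counterfactually Safe Policy Learning}\label{sec:policy}

\subsection{The Method and Its Regret}

The first stage computes $\widehat R_i=Y_i-\beta\,\widehat\HR(X_i,A_i)$. The second stage starts from $\widehat Q_0$ in a class $\Q$ and chooses, for $k=1,\dots,K$, any
\begin{equation}\label{eq:fqi}
\widehat Q_k\in\arg\min_{Q\in\Q}\sum_{i\in\D_k}\big\{\widehat R_i+\gamma V_{\widehat Q_{k-1}}(X_i')-Q(X_i,A_i)\big\}^2 .
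\end{equation}
The output $\widehat\pi$ is a greedy policy for $\widehat Q_K$. We allow two choices of batches. Every $\D_k$ may be the full sample, in which case we set $m=N$. Alternatively, the trajectories may be divided in advance into $K$ disjoint batches of at least $m\ge1$ trajectories each.

\begin{assumption}[Regularity Conditions]\label{ass:reg}
\leavevmode
\begin{itemize}
\item[(i)] $\Q=\{w^\top\phi:w\in\R^d,\ \|w\|_\infty\le W\}$, where every coordinate of $\phi(x,a)$ lies in $[-1,1]$.
\item[(ii)] $\T Q\in\Q$ whenever $Q\in\Q$.
\item[(iii)] $\lambda_{\min}(\E_{\mu_b}[\phi\phi^\top])\ge\lambda_0>0$.
\item[(iv)] $|Y_t|\le M$, where $M>0$.
\end{itemize}
\end{assumption}

\begin{assumption}[Uniform Estimation Rate]\label{ass:est}
$\|\widehat\HR-\HR\|\le C_0\epsilon_n$.
\end{assumption}

The estimator $\widehat\HR$ may depend on the data in any way. If Assumption~\ref{ass:est} holds only with high probability, its failure probability is added to those below. Define
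\[
\Lambda=\frac{\sup_{x,a}\|\phi(x,a)\|_2^2}{\lambda_0},\qquad
B=\max\big\{M,\ \|Q^*\|,\ \|\widehat Q_0-Q^*\|\big\}.
\]

\begin{theorem}[Regret Bound]\label{thm:main}
Suppose Assumptions~\ref{ass:data}--\ref{ass:est} hold. Let $n\ge2$ and $\kappa>0$, and put
\[
\delta=\sqrt\Lambda\left\{\beta C_0\epsilon_n+16B\sqrt{\frac{(8d+\kappa)\log n}{m}}\right\}.
\]
Then, with probability at least $1-n^{-\kappa}$,
\[
0\le J(\pi^*)-J(\widehat\pi)\le\frac{2\delta}{(1-\gamma)^2}+\frac{2\gamma^KB}{1-\gamma}.
\]
\end{theorem}

\begin{corollary}[Theorem 1 of \citealp{li2026}]\label{cor:lws}
Suppose also that $\beta C_0\le1$ and $\|\widehat Q_0-Q^*\|\le(M+\beta)/(1-\gamma)$; the latter holds for $\widehat Q_0=0$. Then, with probability at least $1-n^{-\kappa}$,
\begin{equation}\label{eq:lws}
|J(\pi^*)-J(\widehat\pi)|\le\frac{4\epsilon_n\sqrt d}{\lambda_0(1-\gamma)^2}+\frac{2CdM\kappa\log n}{(1-\gamma)^3\lambda_0\sqrt n}+\frac{2\gamma^K(M+\beta)}{(1-\gamma)^2},
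\end{equation}
where
\[
C=23\,c_*\,\frac{\sqrt{8+\kappa}}{\kappa}\sqrt{\frac nm},\qquad c_*=\frac{(1-\gamma)B}{M}\le1+\frac\beta M .
\]
In particular, $C=69c_*$ suffices for all $\kappa\ge1$ when $m=n$.
\end{corollary}

\citet{li2026} state \eqref{eq:lws} with probability $1-n^{-\kappa}-d\exp(-n\lambda_0/8)$, a claim that is empty for $n=1$. Their last term comes from the design matrix and is absent here. Theorem~\ref{thm:main} also replaces $1/\lambda_0$ by $1/\sqrt{\lambda_0}$ and $\log n$ by $\sqrt{\log n}$. If $\|\phi(x,a)\|_2\le1$, it saves a further factor $\sqrt d$ in the first two terms.

\subsection{Further Discussion on the Statement}\label{sec:conv}

The conditions in Corollary~\ref{cor:lws} are ones on which the original proof relies.

{\bf Scales.} That proof uses $\|\phi\|_\infty\le1$ and $|\widehat R_i-R_i|\le\epsilon_n$. These correspond to our bound on the coordinates of $\phi$ and to $\beta C_0\le1$. Some such conventions are needed. Otherwise, rescaling $(\phi,W)$ or $(C_0,\epsilon_n)$ would shrink terms of \eqref{eq:lws} without changing the procedure. The original constant $C$ also absorbs a bound on $(1-\gamma)W/M$, justified by taking $Q^*$ to be of order $M/(1-\gamma)$. The factor $c_*$ plays that role here.

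{\bf Sampling.} The original proof fits all $n$ transitions in every iteration and applies results for independent observations to them. This is the case $m=n$. Corollary~\ref{cor:lws} also covers dependent transitions within trajectories, and disjoint batches, through the factor $\sqrt{n/m}$. For equal batches this factor is $\sqrt{KT}$, and for the full sample it is $\sqrt T$. Example~\ref{ex:batch} shows that $C$ cannot be independent of $n/m$.

{\bf Initialization.} The last term of \eqref{eq:lws} is obtained by bounding the initial error by $(M+\beta)/(1-\gamma)$. Example~\ref{ex:init} shows that \eqref{eq:lws} can fail for an unrestricted start. Theorem~\ref{thm:main} holds for every start in $\Q$.

\section{Discussion}\label{sec:disc}

The proof uses three properties of $\Q$: it is convex, it is closed under $\T$, and it lies in a $d$-dimensional space on which the $L_2(\mu_b)$ norm controls the supremum norm. It therefore applies to other closed convex parameter sets, including all of $\R^d$, whenever they are closed under $\T$. The harm rate can likewise be replaced by any bounded penalty that is estimated uniformly well. We have not revisited the margin-based harm bound of \citet{li2026}, which takes the regret bound as an input.

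\newpage
\begin{center}\bf\Large Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\renewcommand{\theexample}{S\arabic{example}}

\section{Technical Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\varepsilon=\beta C_0\epsilon_n$, $L=(8d+\kappa)\log n$ and $\tau=16B\sqrt{L/m}$, so that $\delta=\sqrt\Lambda(\varepsilon+\tau)$. Let $\F=\{w^\top\phi:w\in\R^d\}$. By the Cauchy--Schwarz inequality and Assumption~\ref{ass:reg}(iii),
\begin{equation}\label{eq:cover}
\|g\|^2\le\Lambda\,\E_{\mu_b}g^2\qquad\text{for all }g\in\F .
\end{equation}
In particular $\Lambda\ge1$, and so $\varepsilon\le\delta$. For $g,Q\in\F$, put $g_i=g(X_i,A_i)$ and
\[
\xi_i(Q)=R_i+\gamma V_Q(X_i')-\T Q(X_i,A_i).
\]
The harm penalty cancels in this expression. What remains is $Y_i+\gamma V_Q(X_i')$ minus its conditional mean given $(X_i,A_i)$. Thus $\xi_i(Q)$ is conditionally centered, and
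\begin{equation}\label{eq:xi}
|\xi_i(Q)|\le2M+2\|Q\|,\qquad|\xi_i(Q)-\xi_i(Q')|\le2\|Q-Q'\| .
\end{equation}

\begin{lemma}\label{lem:sign}
Suppose $\delta\le B$, and fix a batch $\D$ of at least $m$ trajectories. With probability at least $1-n^{-\kappa-1}$,
\begin{equation}\label{eq:sign}
\sum_{i\in\D}\big\{g_i\xi_i(Q)+\varepsilon|g_i|-\delta g_i^2\big\}<0
\quad\text{for all }Q,g\in\F\text{ with }\|Q\|\le2B,\ \|g\|=1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $S(Q,g)$ be the sum in \eqref{eq:sign} divided by $T$. It is a sum of between $m$ and $n$ independent copies of $U$, the average of the summands along one trajectory.

\emph{One pair.} Fix $(Q,g)$ and put $\sigma^2=\E_{\mu_b}g^2$. By \eqref{eq:cover}, $\delta\sigma\ge\varepsilon+\tau$. By \eqref{eq:xi}, $|\xi_i(Q)|\le6B$, so the $i$th summand is at most $8B|g_i|$ in absolute value. Jensen's inequality now gives
\[
|U|\le8B,\qquad\E U^2\le64B^2\sigma^2,\qquad\E U\le\varepsilon\sigma-\delta\sigma^2\le-\tau\sigma .
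\]
Take $s=\tau/(128B^2\sigma)$. Since $\tau/\sigma\le\delta\le B$, we have $sB\le1/128$, and hence $|sU|\le1$. The inequality $e^u\le1+u+u^2$ yields
\[
\E e^{sU}\le1-s\tau\sigma+64s^2B^2\sigma^2=1-\frac{\tau^2}{256B^2}\le e^{-L/m}.
\]
By Markov's inequality,
\begin{equation}\label{eq:one}
\Pr\{S(Q,g)\ge-13B\}\le e^{13sB}e^{-L}\le2n^{-8d-\kappa}.
\end{equation}

\emph{All pairs.} The pairs in \eqref{eq:sign} lie in the unit ball of the $2d$-dimensional space $\F^2$ with norm $\max\{\|Q\|/(2B),\|g\|\}$. Choose a maximal set of these pairs with mutual distances greater than $1/n$. The balls of radius $1/(2n)$ around them are disjoint and lie in the ball of radius $1+1/(2n)$. Comparing volumes, at most $(2n+1)^{2d}\le n^{6d}$ pairs are chosen.

By maximality, every pair $(Q,g)$ in \eqref{eq:sign} is within $1/n$ of a chosen pair $(Q',g')$. By \eqref{eq:xi}, their summands differ by at most
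\[
2\|Q-Q'\|+(6B+\varepsilon+2\delta)\|g-g'\|\le13B/n ,
\]
so $|S(Q,g)-S(Q',g')|\le13B$. Hence \eqref{eq:sign} holds unless $S\ge-13B$ at some chosen pair. By \eqref{eq:one}, that has probability at most $2n^{-2d-\kappa}\le n^{-\kappa-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: greedy policies.} If $\pi$ is greedy for a bounded $Q$, then $V^*(x)-Q^*(x,\pi(x))\le2\|Q-Q^*\|$. The Bellman equations therefore give
\begin{align*}
0\le V^*(x)-V^\pi(x)&=V^*(x)-Q^*(x,\pi(x))+\gamma\int(V^*-V^\pi)\,d\mathcal P(\cdot\mid x,\pi(x))\\
&\le2\|Q-Q^*\|+\gamma\|V^*-V^\pi\| .
\end{align*}
Taking the supremum over $x$ and rearranging, we obtain
\begin{equation}\label{eq:greedy}
0\le J(\pi^*)-J(\pi)\le\frac{2\|Q-Q^*\|}{1-\gamma}.
\end{equation}
Every policy is greedy for $Q=0$, so the regret never exceeds $2B/(1-\gamma)$. This proves the theorem when $\delta>(1-\gamma)B$.

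Assume from now on that $\delta\le(1-\gamma)B$. There are at most $n$ distinct batches. By Lemma~\ref{lem:sign}, with probability at least $1-n^{-\kappa}$, \eqref{eq:sign} holds for all of them. We work on this event.

\emph{Step 2: one regression.} Write $Q=\widehat Q_{k-1}$ and $t=\|\widehat Q_k-\T Q\|$. We claim that $\|Q\|\le2B$ implies $t<\delta$.

Suppose instead that $t\ge\delta$, and put $g=(\widehat Q_k-\T Q)/t$. The $i$th residual of $\widehat Q_k$ in \eqref{eq:fqi} is $\xi_i(Q)+(\widehat R_i-R_i)-tg_i$, where $|\widehat R_i-R_i|\le\varepsilon$. Since $\T Q\in\Q$ and $\Q$ is convex, $\widehat Q_k-ug$ lies in $\Q$ for $0\le u\le t$. The loss along this segment is smallest at $u=0$, so its right derivative there is nonnegative:
\[
0\le\sum_{i\in\D_k}g_i\big\{\xi_i(Q)+(\widehat R_i-R_i)-tg_i\big\}
\le\sum_{i\in\D_k}\big\{g_i\xi_i(Q)+\varepsilon|g_i|-\delta g_i^2\big\}.
\]
As $g\in\F$ and $\|g\|=1$, this contradicts \eqref{eq:sign}.

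\emph{Step 3: iteration.} Let $e_k=\|\widehat Q_k-Q^*\|$, so that $e_0\le B$. If $e_{k-1}\le B$, then $\|\widehat Q_{k-1}\|\le2B$. Step~2 and the contraction property then give
\[
e_k\le\delta+\gamma e_{k-1}\le B .
\]
By induction this holds for every $k\le K$. Hence $e_K\le\delta/(1-\gamma)+\gamma^KB$, and \eqref{eq:greedy} with $Q=\widehat Q_K$ completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:lws}}

\begin{proof}
Mean utilities are at most $M+\beta$ in absolute value, so $\|Q^*\|\le(M+\beta)/(1-\gamma)$. The same bound therefore holds for $B$. This gives $c_*\le1+\beta/M$ and the last term of \eqref{eq:lws}.

The coordinates of $\phi$ lie in $[-1,1]$, so $\lambda_0\le1$ and $\sqrt\Lambda\le\sqrt{d/\lambda_0}\le\sqrt d/\lambda_0$. For $n\ge2$ we have $\sqrt{\log n}\le\sqrt2\log n$. Using also $8d+\kappa\le(8+\kappa)d$ and $16\sqrt2\le23$, we find
\[
\delta\le\frac{\epsilon_n\sqrt d}{\lambda_0}+\frac{23\sqrt{8+\kappa}\,dB\log n}{\lambda_0\sqrt m}
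=\frac{\epsilon_n\sqrt d}{\lambda_0}+\frac{CdM\kappa\log n}{(1-\gamma)\lambda_0\sqrt n}.
\]
Substituting into Theorem~\ref{thm:main} gives \eqref{eq:lws}. Finally, $\sqrt{8+\kappa}/\kappa\le3$ for $\kappa\ge1$.
\end{proof}

\section{Examples for Section~\ref{sec:conv}}

Both examples satisfy Assumptions~\ref{ass:data}--\ref{ass:est}, with $M=1$ and exact harm rates, so that $\epsilon_n=0$.

\begin{example}[Dependence on $n/m$]\label{ex:batch}
Take $\gamma=0$, one state, actions $\{0,1\}$ and reference action $0$. Let $\phi(a)=a$, $W=1+\beta$ and $Y(a)=\theta a$, where $\theta\in\{-1,1\}$. Each individual picks an action by a fair coin and repeats it, so $\lambda_0=1/2$.

With probability $2^{-m}$, a final batch of $m$ trajectories contains only action $0$. It is then identical for the two values of $\theta$. However ties are broken from this batch, for one value of $\theta$ the regret is at least $1$ with probability at least $2^{-m-1}$. Now fix $m$ and let $n\to\infty$, through either $T$ or the number of disjoint batches. For fixed $C$, the right side of \eqref{eq:lws} tends to zero, and so does $n^{-\kappa}+d\exp(-n\lambda_0/8)$. Hence $C$ must depend on $n/m$.
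\end{example}

\begin{example}[Dependence on the initial error]\label{ex:init}
Take $\gamma=1/2$, states $\{\star,0,1\}$ and actions $\{0,1\}$. From $\star$, action $a$ leads to the absorbing state $a$. The outcome is $1$ in state $1$ and $0$ elsewhere, whatever the action, so $\HR=0$. Use indicator features, $W=2^K$, $T=1$, uniformly distributed $(X_0,A_0)$, and the full sample in every iteration. Let $\widehat Q_0$ equal $W$ in state $0$ and vanish elsewhere.

Once all six state--action pairs have been observed, \eqref{eq:fqi} is exact value iteration. Then $\widehat Q_K(\star,0)=1>1-2^{1-K}=\widehat Q_K(\star,1)$, and the regret is $1/3$. As $n\to\infty$, the right side of \eqref{eq:lws} tends to $2^{3-K}(1+\beta)$, which is below $1/3$ for large $K$.
\end{example}

\end{document}
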